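# SlackSample: Optimal Sample–Round Trade-offs for Hypervolume and α-Fair Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume weighting trains a shared model for $m$ tasks by weighting each task inversely to its slack below a reference loss. We determine how much data, and how many rounds of adaptive data collection, are needed to maximize the population hypervolume. Suppose the loss class has dimension $d\ge m$ and the inverse optimal slacks sum to at most $c$. Reaching an $e^{-\eta}$ fraction of the best hypervolume in $R$ rounds, for $\eta\le1$, takes
$$\Theta\Big(dc^2\Big[\eta^{-2}+\eta^{-1}(m/\eta)^{1/(2^R-1)}\Big]\Big)$$
samples, with universal constants. At constant accuracy, $\log_2\log_2m+O(1)$ rounds are therefore necessary and sufficient for the optimal sample size. The bound is attained by **SlackSample**, which allocates data according to one-round-delayed inverse slacks and gradually tightens the reference. For the $\alpha$-fair objectives, which run from hypervolume ($\alpha=1$) towards worst-task loss, we find the optimal sample size for every fixed $R$. There is a threshold at $\alpha=2$: near-optimal sample size takes $\Theta(\log\log m)$ rounds below it, $\Theta(\log m/\log\log m)$ rounds at it, and $m^{\Theta(1)}$ rounds above it.

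## 1 Introduction

Federated multi-objective methods revise task weights during training, and each revision requires synchronization. FedHV (Dehghanpour, Azimi-Abarghouyi and Brinton, 2026) uses a particularly simple rule. Given losses $f_i$ and references $r_i$, it sets
$$w_i\propto(r_i-f_i)^{-1}$$
from the previous round's reports. Its analysis bounds the gradient of the log-hypervolume, up to an error caused by finite reports. That analysis assumes that all true slacks remain positive throughout training.

Three questions underlie this approach. How much data does hypervolume maximization need? How often must the emphasis on tasks be revised? Is hypervolume intrinsically cheaper to adapt to than objectives that concentrate more on the worst task?

We answer these questions in the on-demand sampling model. In each round, a server decides how many examples to collect for each task. Computation and communication on data already collected are unrestricted. Our lower bounds thus hold however many gradients or examples a protocol transmits. Our upper bounds count revisions of the data allocation, rather than gradient exchanges.

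**Contributions.**

- **Protocol.** SlackSample uses delayed inverse-slack weights as sampling proportions. It needs no safe initial model and no assumption on its trajectory.
- **Hypervolume.** We determine the sample complexity for each number of rounds, up to universal constants. With about $\log_2\log_2m$ rounds, the protocol is optimal for every slack profile without knowing that profile. In the worst case, merely finding a model that beats the reference costs as much as approximating the best hypervolume.
- **Fairness.** The same protocol is optimal for every $\alpha$-fair objective with $\alpha\ge1$ and every fixed number of rounds. The cost of adaptivity changes from doubly logarithmic to polynomial at $\alpha=2$.

## 2 Related Work

**Federated multi-objective optimization.** FSMGDA (Yang et al., 2023), FedCMOO (Askin et al., 2025), the variance-reduced method of Zhao et al. (2026), and FedHV establish stationarity rates for particular algorithms. We study global population optimality and prove lower bounds for all learners.

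**Hypervolume and fair objectives.** The inverse-slack rule is due to Miranda and Von Zuben (2016). The underlying objective is the Nash welfare of the slacks, which Chaudhury et al. (2022) use for core-stable federated learning. The $\alpha$-fair family is that of Mo and Walrand (2000). Cousins (2021) gives uniform-convergence guarantees for power means of group losses. We know of no earlier sample–round trade-off for these objectives.

**Multi-distribution learning.** Haghtalab, Jordan and Zhao (2022) study on-demand sampling for worst-task loss. For VC classes, Zhang et al. (2024) obtain $\widetilde O((d+m)/\varepsilon^2)$ samples, and Peng (2024) comes within a subpolynomial factor of this. The closest work is Haghtalab, Montasser and Qiao (2025). They achieve that sample size in $\widetilde O(\sqrt m)$ rounds and prove polynomial round lower bounds in an abstract optimization model. They also obtain an overhead of $m^{\Theta(1/R)}$ in the realizable case. Our results need no realizability, and our lower bounds are information-theoretic.

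**Limited adaptivity and proof techniques.** Doubly logarithmic round bounds occur in parallel maximum finding (Valiant, 1975) and batched bandits (Perchet et al., 2016; Gao et al., 2019). Here the difficulty is that the relevant slacks belong to an unknown model. Sampling in proportion to known weights is Neyman allocation, and moving the reference is a shifted-barrier method (Freund, 1991). Our lower bound combines pointer chasing (Nisan and Wigderson, 1993) with the standard second-moment method for mixtures.

## 3 SlackSample

### 3.1 Task-wise learning with on-demand data

A model class $\mathcal H$, a loss $\ell(h,z)\in[0,1]$, and a reference $r\in[0,1]^m$ are known, with $m\ge2$. Task $i$ has an unknown distribution $\mathcal P_i$ and risk $f_i(h)=\mathbb E_{z\sim\mathcal P_i}\ell(h,z)$. An example may carry its task index, so losses can be task-specific.

A *mixture* $\mu$ is a finitely supported distribution on $\mathcal H$. Its slacks are
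$$s_i(\mu)=r_i-\mathbb E_{h\sim\mu}f_i(h).$$
If the class and losses are convex, the mean of $\mu$ is a single model with at least these slacks.

In each of its rounds, an *$R$-round learner with budget $N$* chooses a number of independent examples to draw from each task. This choice may depend on earlier rounds and on private randomness. The learner never draws more than $N$ examples in total, and it outputs a mixture.

### 3.2 Log-hypervolume and α-fair weighting

For $\alpha\in[1,\infty)$, let $U(s)=\sum_iu(s_i)$, where
$$u(x)=\begin{cases}\log x,&\alpha=1,\\ x^{1-\alpha}/(1-\alpha),&\alpha>1,\end{cases}$$
for $x>0$, and $u(x)=-\infty$ otherwise. For $\alpha=1$, $\Phi(\mu)=-U(s(\mu))$ is the FedHV objective.

Let $\mu^\star$ maximize $U(s(\mu))$ over all mixtures, with slack vector $s^\star$ and value $U^\star$. The marginal weight of task $i$ is $(s_i^\star)^{-\alpha}$. We measure the total weight by
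$$c_\star=\Big(\sum_i(s_i^\star)^{-\alpha}\Big)^{1/\alpha}.$$
For $\alpha=1$, this is FedHV's weight normalizer at the optimum. Since slacks are at most one, $c_\star\ge m^{1/\alpha}$.

A mixture is *$\varepsilon$-optimal* if $U(s(\mu)+\varepsilon\mathbf 1)\ge U^\star$. In words, lowering each of its losses by $\varepsilon$ would make it at least as good as the optimum.

### 3.3 Sampling protocol

The inputs are $R$, a dimension bound $d$, a failure probability $\delta$, a bound $c\ge c_\star$, and an accuracy $\varepsilon=\eta/c$ with $\eta\in(0,1]$. Put
$$\beta=\min\{\alpha,2\},\qquad q=\frac\beta2,\qquad\Lambda=m^{1-\beta/\alpha},\qquad
A=\Lambda\Big(\frac{m^{q^R/\alpha}}{\eta}\Big)^{2/(1+q+\dots+q^{R-1})}.\tag{1}$$
Define
$$g_0=m^{1/\alpha},\qquad Ag_t^2=\Lambda g_{t-1}^\beta\quad(1\le t\le R).\tag{2}$$
Taking logarithms shows that $g_R=\eta$. The sequence iterates an increasing map and has $g_0\ge g_R$, so it is nonincreasing. Note also that $\Lambda g_0^\beta=m$.

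Let $L=1+2\cdot5^\alpha$. For a sufficiently large universal constant $C_0$ and a sufficiently large $C_1=C_1(\alpha)$, set
$$D=C_0\Big(d+m+\log\frac R\delta\Big),\qquad
\lambda_t=\frac{2^{R-t}g_t}{Lc},\qquad
N_t=\frac{C_1D\,\big(1+\Lambda(c\lambda_{t-1})^\beta\big)}{\lambda_t^2}.\tag{3}$$

**Algorithm 1 (SlackSample).** Start from $w^1=\mathbf 1/m$. For $t=1,\dots,R$:

1. **Collect.** Draw $n_i=\lceil N_t(w_i^t+1/m)\rceil$ fresh examples for task $i$. Let $\widehat s$ denote the resulting empirical slacks, and let $E=\{e:\sum_in_ie_i^2\le D\}$.
2. **Fit.** Choose
$$\mu_t\in\arg\max_\mu\ \inf_{e\in2E}U\big(\widehat s(\mu)+\lambda_t\mathbf 1+e\big).$$
3. **Reweight.** Set $w_i^{t+1}\propto(\widehat s_i(\mu_t)+2\lambda_t)^{-\alpha}$, normalized to sum to one. If the value in step 2 is $-\infty$, use uniform weights.

Output $\mu_R$.

For $\alpha=1$, step 3 is the delayed FedHV rule with the reference moved by $2\lambda_t$. Only these $m$ weights pass from one round to the next.

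## 4 Theoretical Guarantees

### 4.1 Assumptions and main result

**Standing assumptions.** The class $\{\ell(h,\cdot):h\in\mathcal H\}$ has pseudo-dimension at most $d$. This includes zero–one loss on a class of VC dimension $d$, and any class with at most $2^d$ models. Some mixture has positive slack on every task. We assume that the maxima we use are attained and the suprema are measurable, as holds for finite classes and for compact metric classes with continuous losses.

Let $\mathsf N_R$ be the least budget with which, for every such class and reference, some $R$-round learner is $(\eta/c)$-optimal with probability at least $2/3$ on all instances with $c_\star\le c$. Set $\kappa=1$ if $\alpha<2$, and $\kappa=R$ if $\alpha\ge2$.

**Theorem 4.1 (Sample–round trade-off).** *Let $\alpha\in[1,\infty)$, $1\le R\le m$ and $\eta\in(0,1]$. There is a constant $C_\alpha$, depending only on $\alpha$, for which the following hold.*

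*(a) If $c_\star\le c$, SlackSample uses at most $C_\alpha Dc^2(\eta^{-2}+\kappa A)$ examples and is $(\eta/c)$-optimal with probability at least $1-\delta$.*

*(b) If $d\ge m$ and $c\ge64\kappa m^{1/\alpha}$, then*
$$C_\alpha^{-1}\,dc^2\big(\eta^{-2}+\kappa^{-5}A\big)\ \le\ \mathsf N_R\ \le\ C_\alpha\,dc^2\big(\eta^{-2}+\kappa A\big).$$

The bounds match for every fixed $R$. For $\alpha<2$, they match uniformly in $R$.

The upper bound rests on one inequality: a model that is good at scale $\lambda$ cannot leave much more than $\lambda$ of slack, on weighted average, on the tasks whose importance it underestimates. For hypervolume, sampling by that model's inverse slacks then replaces the error $c\lambda$ by roughly its square root.

The lower bound builds a ladder with one important task hidden at each level. Learning that task reveals which task matters at the next level. The number of decoys a level can hold is limited by their total weight, which produces the same recursion (2). Appendices A.1–A.6 contain the proofs.

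### 4.2 Hypervolume and the cost of reference safety

**Corollary 4.2 (Hypervolume).** *Let $\alpha=1$, $d\ge m\ge R$ and $c\ge64m$. Consider $R$-round learners that succeed with probability at least $2/3$ whenever $c_\star\le c$.*

*(a) For $\eta\in(0,1]$, the optimal budget for achieving $\Phi(\mu)\le\Phi(\mu^\star)+\eta$ is*
$$\Theta\Big(dc^2\Big[\eta^{-2}+\eta^{-1}(m/\eta)^{1/(2^R-1)}\Big]\Big).$$

*(b) The optimal budget for finding any mixture with all slacks positive is $\Theta(dc^2m^{1/(2^R-1)})$. The same holds for every finite accuracy $\eta\ge1$.*

*All implied constants are universal.*

At constant accuracy, the overheads for one, two, three and four rounds are $m$, $m^{1/3}$, $m^{1/7}$ and $m^{1/15}$. Part (b) shows that obtaining the safe initialization assumed by FedHV can require as much data as solving the whole problem to constant accuracy.

**Corollary 4.3 (Optimality for every slack profile).** *Let $\alpha=1$ and $R=\lceil\log_2(1+\log_2m)\rceil$. There is a universal constant $C$ such that SlackSample, tuned from the budget $N$ without knowledge of $c_\star$, satisfies*
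$$\Phi(\mu_R)-\Phi(\mu^\star)\le Cc_\star\sqrt{D/N},\qquad s_i(\mu_R)\ge\tfrac38s_i^\star\quad\text{for all }i,$$
*with probability at least $1-\delta$, whenever $Cc_\star\sqrt{D/N}\le1$.*

*Conversely, fix any $s^\circ\in(0,1/2]^m$ and $N\ge d$. There is a family of instances with $s^\star=s^\circ$ such that every learner, with any number of rounds, has error at least $c_\star\sqrt{d/N}/100$ with probability at least $1/3$ on some member.*

### 4.3 A threshold at α = 2

With enough rounds, every concave welfare can be learned from nearly $d/\varepsilon^2$ examples.

**Proposition 4.4 (General welfare).** *Let $U:\mathbb R^m\to[-\infty,\infty)$ be concave and nondecreasing, with a finite optimum. For $\varepsilon\le1$, an $\varepsilon$-optimal mixture can be found with probability at least $1-\delta$ in $O(\sqrt m\log m)$ rounds, using $O\big((d+m\log(m/\delta))\log m/\varepsilon^2\big)$ examples.*

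The objectives differ sharply in how many of these rounds they need.

**Corollary 4.5 (Rounds for near-optimal sample size).** *Fix $\alpha$ and $\eta$, and let $m\to\infty$ with $d\ge m$ and $c\ge64m^2$. The least $R$ with $\mathsf N_R\le dc^2\log^3m$ is given in the last column below.*

| Objective | Order of $\mathsf N_R/(dc^2)$ for fixed $R$ | Least $R$ |
|---|---|---|
| $1\le\alpha<2$ | $m^{1/\sum_{j=0}^{R-1}(2/\alpha)^j}$ | $(1+o(1))\dfrac{\log\log m}{\log(2/\alpha)}$ |
| $\alpha=2$ | $m^{1/R}$ | $\Theta\Big(\dfrac{\log m}{\log\log m}\Big)$ |
| $\alpha>2$ | $m^{1-\frac2\alpha(1-\frac1R)}$ | $m^{\Theta(1)}$ |

## 5 Discussion

Delayed inverse slacks are an optimal way to allocate data for hypervolume maximization, and very few revisions are needed. The same is true of all $\alpha$-fair objectives with $1\le\alpha<2$. For $\alpha>2$, no allocation rule has this property.

The results have several limits. The comparison across $\alpha$ concerns accuracies $\varepsilon\le1/c$, with $c$ measured in the norm belonging to each objective. The bounds match for $d\ge m$, and for $\alpha\ge2$ they leave a gap polynomial in $R$. Finally, the fitting step is a concave maximization over mixtures, and we do not bound its running time or communication.

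## Appendix A: Full Theoretical Development

### A.1 Basic Properties

Write $a_i=(s_i^\star)^{-\alpha}$ and $W=\sum_ia_i=c_\star^\alpha$. Then $s_i^\star\ge1/c_\star\ge1/c$. Differentiating along the segment from $\mu^\star$ to any mixture $\mu$ gives
$$\sum_ia_i\big(s_i(\mu)-s_i^\star\big)\le0.\tag{4}$$

**Lemma A.1 (Confidence ellipsoid).** *For fixed sample sizes $n_i\ge1$, with probability at least $1-\delta'$, every mixture satisfies*
$$\sum_in_i\big(\widehat s_i(\mu)-s_i(\mu)\big)^2\le C_0\big(d+m+\log(1/\delta')\big).$$

*Proof.* For a unit vector $v\in\mathbb R^m$, let
$$Z_v=\sup_h\sum_iv_i\sqrt{n_i}\,\big(\widehat s_i(h)-s_i(h)\big).$$
This is a centered empirical process in which each example of task $i$ has a coefficient of magnitude $|v_i|/\sqrt{n_i}$. The squared coefficients sum to one, so they define a probability measure on the examples.

By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $d$ has an $L^1$ cover of radius $x$ and size at most $e(d+1)(2e/x)^d$ under any probability measure. It therefore has an $L^2$ cover of radius $x$ and size at most $e(d+1)(2e/x^2)^d$. Symmetrization and Dudley's entropy integral give $\mathbb EZ_v=O(\sqrt d)$. The bounded-differences inequality gives $\Pr(Z_v>\mathbb EZ_v+x)\le e^{-2x^2}$.

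Take a union bound over a $1/2$-net of the unit sphere with at most $5^m$ points. The norm of a vector is at most twice its largest inner product with the net. This proves the claim for single models, and convexity extends it to mixtures. ∎

Apply the lemma in each round, conditionally on the past, with $\delta'=\delta/R$. With probability at least $1-\delta$,
$$\widehat s(\mu)-s(\mu)\in E\quad\text{for every round and every }\mu.\tag{5}$$
Sections A.2 and A.3 work on this event. Within a round, put $B_i=\sqrt{D/n_i}$, so that $|e_i|\le B_i$ for all $e\in E$.

### A.2 One-Round-Delayed Weights

Call $\mu$ *$\lambda$-good* if $U(s(\mu)+\lambda\mathbf 1)\ge U^\star-\lambda W$.

**Lemma A.2 (Localization).** *Let $\mu$ be $\lambda$-good. Put $y=s(\mu)+2\lambda\mathbf 1$ and $I=\{i:y_i<4s_i^\star\}$. Then*
$$y_i>\lambda\ \text{ for all }i,\qquad\sum_iy_i^{-\alpha}\le3W,\qquad\sum_{i\notin I}a_iy_i\le12\lambda W.$$

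*Proof.* The first claim holds because $U(y-\lambda\mathbf 1)$ is finite. Concavity gives
$$U(y)\ge U(y-\lambda\mathbf 1)+\lambda\sum_iy_i^{-\alpha}\ge U^\star-\lambda W+\lambda\sum_iy_i^{-\alpha}.$$
Let $b_i=u(s_i^\star)+a_i(y_i-s_i^\star)-u(y_i)\ge0$. By (4), $\sum_ib_i\le U^\star+2\lambda W-U(y)$. Combining the two inequalities,
$$\sum_ib_i+\lambda\sum_iy_i^{-\alpha}\le3\lambda W.$$
This proves the second claim. For $i\notin I$, use $x^{-\alpha}\le a_i/2$ for $x\ge2s_i^\star$ to obtain
$$b_i=\int_{s_i^\star}^{y_i}(a_i-x^{-\alpha})\,dx\ge\frac{a_i}2(y_i-2s_i^\star)\ge\frac{a_iy_i}4.$$
The third claim follows. ∎

**Lemma A.3 (Fitting step).** *Suppose that in round $t$ some mixture $\mu^\circ$ satisfies*
$$U\big(s(\mu^\circ)+\lambda_t\mathbf 1+e\big)\ge U^\star-\lambda_tW\quad\text{for all }e\in3E.\tag{6}$$
*Then $\mu_t$ is $\lambda_t$-good. Moreover, with $y=s(\mu_t)+2\lambda_t\mathbf 1$,*
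$$w_i^{t+1}\ge3^{-\alpha-1}(c_\star y_i)^{-\alpha}.$$

*Proof.* By (5) and (6), the fitting objective at $\mu^\circ$ is at least $U^\star-\lambda_tW$. The same then holds at $\mu_t$. Taking $e=s(\mu_t)-\widehat s(\mu_t)$ shows that $\mu_t$ is $\lambda_t$-good.

Next take $e$ equal to $-2B_i$ in coordinate $i$ and zero elsewhere. Finiteness of the objective gives $\widehat y_i:=\widehat s_i(\mu_t)+2\lambda_t>2B_i$. Since $|y_i-\widehat y_i|\le B_i$, we have $\frac23y_i\le\widehat y_i\le2y_i$. Hence
$$w_i^{t+1}\ge3^{-\alpha}\frac{y_i^{-\alpha}}{\sum_jy_j^{-\alpha}},$$
and Lemma A.2 bounds the denominator by $3c_\star^\alpha$. ∎

**Lemma A.4 (Induction).** *In every round, some mixture satisfies (6).*

*Proof.* In round one, $\Lambda(c\lambda_0)^\beta\ge m/L^2$. Thus $B_i^2\le Dm/N_1\le\lambda_1^2/9$ when $C_1\ge9L^2$, and $\mu^\circ=\mu^\star$ works.

For $t\ge2$, assume the claim for round $t-1$. Write
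$$\lambda=\lambda_{t-1},\qquad\lambda'=\lambda_t\le\lambda/2,\qquad y=s(\mu_{t-1})+2\lambda\mathbf 1,$$
$$\psi=1+\Lambda(c\lambda)^\beta,\qquad\nu^2=3^{\alpha+1}D/N_t.$$
For large enough $C_1$, (3) gives
$$\nu\sqrt\psi\le\frac{\lambda'}{72\cdot4^\alpha}.\tag{7}$$
By Lemma A.3 and the inequality $\min\{m,x^\alpha\}\le\Lambda x^\beta$, the radii in round $t$ satisfy
$$B_i^2\le\nu^2\min\{m,(c_\star y_i)^\alpha\}\le\nu^2\Lambda(cy_i)^\beta.\tag{8}$$

*The comparator.* We add a little of the previous model to the optimum, to protect lightly sampled tasks. Put $\tau=\lambda'/(2\lambda)\le1/2$ and $\mu^\circ=(1-\tau)\mu^\star+\tau\mu_{t-1}$. Then
$$z:=s(\mu^\circ)+\lambda'\mathbf 1=(1-\tau)s^\star+\tau y,\qquad U(z)\ge U^\star-\tau\lambda W=U^\star-\frac{\lambda'W}2.$$

*Coordinatewise error.* Let $e\in3E$. Since $y_i>\lambda$ and $\beta\le2$, (7) and (8) give
$$|e_i|\le3B_i\le3\nu\sqrt\psi\,\frac{y_i}\lambda\le\tau y_i.$$
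Therefore $z_i-|e_i|\ge s_i^\star/2$. Above $s_i^\star/2$, the derivative of $u$ is at most $2^\alpha a_i$. With $p_i=a_i/W=(c_\star s_i^\star)^{-\alpha}$, Cauchy–Schwarz yields
$$U(z+e)\ge U(z)-2^\alpha\sum_ia_i|e_i|\ge U(z)-3\cdot2^\alpha W\Big(\sum_ip_i^2B_i^2\Big)^{1/2}.\tag{9}$$

*Weighted error.* Let $I$ be as in Lemma A.2. For $i\in I$, (8) gives $B_i^2\le4^\alpha\nu^2/p_i$, so these tasks contribute at most $4^\alpha\nu^2$ to the last sum. For the others, use $p_i\le1$, $1\le\beta\le2$ and Lemma A.2:
$$\sum_{i\notin I}p_i^2B_i^2\le\nu^2\Lambda\sum_{i\notin I}(cp_iy_i)^\beta\le\nu^2\Lambda\Big(c\sum_{i\notin I}p_iy_i\Big)^\beta\le\nu^2\Lambda(12c\lambda)^\beta.$$
The full sum is at most $144\cdot4^\alpha\nu^2\psi$. By (7), the term subtracted in (9) is at most $\lambda'W/2$. This proves (6). ∎

### A.3 Proof of the Upper Bounds in Theorem 4.1

By Lemmas A.3 and A.4, $\mu=\mu_R$ is $\lambda$-good for $\lambda=\eta/(Lc)$. Take $y$ and $I$ from Lemma A.2. Outside $I$ we have $y_i\ge4/c$, so
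$$\sum_{i\notin I}a_i\le3c\lambda W\le W/2.$$
Inside $I$ we have $s_i(\mu)+L\lambda\le4s_i^\star+1/c\le5s_i^\star$. Concavity now gives
$$U(s(\mu)+L\lambda\mathbf 1)-U(s(\mu)+\lambda\mathbf 1)\ge(L-1)\lambda\,5^{-\alpha}\sum_{i\in I}a_i\ge\lambda W.$$
Thus $\mu$ is $L\lambda$-optimal, and $L\lambda=\eta/c$.

Round $t$ draws at most $2N_t+m$ examples. By (2), (3) and $g_t\ge\eta$,
$$N_t\le C_1L^2Dc^2\Big(4^{-(R-t)}\eta^{-2}+4\cdot2^{-(2-\beta)(R-t)}A\Big).$$
These bounds sum to $O_\alpha(Dc^2(\eta^{-2}+\kappa A))$.

The rounding cost $mR$ is absorbed as well. We have $D\ge m$ and $A\ge1$. If $\alpha<2$, then $c^2\ge m\ge R$, and otherwise $\kappa=R$. This proves (a). Taking $\delta=1/3$ and $d\ge m$ gives the upper bound in (b). ∎

### A.4 A Lower Bound with Unlimited Rounds

Define the *deficit*
$$\operatorname{Def}(\mu)=c\sum_i(cs_i^\star)^{-\alpha}\big(s_i^\star-s_i(\mu)\big).$$
Concavity gives $U(s)\le U^\star+\sum_ia_i(s_i-s_i^\star)$. If $c_\star\le c$, every $(\eta/c)$-optimal mixture therefore has $\operatorname{Def}(\mu)\le\eta$. For $\alpha=1$, the same inequality gives $\operatorname{Def}(\mu)\le\Phi(\mu)-\Phi(\mu^\star)$. It suffices to prove lower bounds for achieving $\operatorname{Def}(\mu)\le\eta$.

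**Lemma A.5.** *Let $s^\circ\in(0,1/2]^m$ and $\varepsilon\le1/16$. There is a family of instances with $|\mathcal H|=2^d$ and a common reference on which*
$$s(\mu)=s^\circ-x(\mu)\mathbf 1,\qquad\min_\mu x(\mu)=0.$$
*Achieving $x(\mu)\le\varepsilon$ with probability $2/3$ on every member requires more than $d/(9600\varepsilon^2)$ examples.*

*Proof.* This is Assouad's construction. Let $\mathcal H=\{\pm1\}^d$ and $b=8\varepsilon$. For an unknown $\theta\in\mathcal H$, all tasks draw $J$ uniformly from $[d]$ and a sign $Y$ with conditional mean $b\theta_J$. The loss is $\mathbb 1\{h_J\ne Y\}$, and $r_i=(1-b)/2+s_i^\circ$. Then $x(\mu)/b$ is the $\mu$-average fraction of coordinates on which $h$ differs from $\theta$.

Suppose $N\le d/(150b^2)$. Flipping one coordinate of $\theta$ changes the law of $N$ examples by relative entropy at most $3Nb^2/d\le1/50$, hence by total variation at most $1/10$. For uniform $\theta$, the expected fraction of errors is thus at least $0.45$. A successful learner would make it at most $\frac23\cdot\frac18+\frac13<0.45$. ∎

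Take $s_i^\circ=m^{1/\alpha}/c$ and $\varepsilon=\eta/c$. Then $c_\star=c$ and $\operatorname{Def}(\mu)=c\,x(\mu)$, so any successful learner needs
$$N\ge\frac{dc^2}{9600\,\eta^2}.\tag{10}$$

### A.5 The Ladder Construction

**Lemma A.6.** *There is a universal $m_0$ for which the following holds. Let $m\ge m_0$ and $c\ge2m^{1/\alpha}$. Suppose that positive integers $k_t$ and positive reals $d_t,\omega_t,P_t,\Gamma_t$, for $t\in[R]$, satisfy:*

- **(L1)** $\sum_tk_t\le m$, $\ \sum_td_t\le d$, *and* $d_t\ge\sqrt m$.
- **(L2)** $P_t^{-\alpha}\le\omega_t$, *and* $\sum_t(\omega_t+k_tP_t^{-\alpha})\le1/2$.
- **(L3)** $\omega_t\Gamma_t\ge\omega_{t+1}(P_{t+1}+\Gamma_{t+1})$ *for* $t<R$, *and* $\omega_R\Gamma_R\ge3\eta$.
- **(L4)** $P_t,\Gamma_t\le c/4$.

*Then there are a class with $|\mathcal H|\le2^d$ and a reference such that any $R$-round learner achieving $\operatorname{Def}(\mu)\le\eta$ with probability $2/3$ on all instances with $c_\star\le c$ needs*
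$$N\ge\frac{c^2}{250}\Big(\sum_t\frac{\Gamma_t^2}{k_td_t}\Big)^{-1}.$$

*Proof.*

**Models.** Put $k_{R+1}=10$ and $M_t=\lceil2^{d_t/2}\rceil$. A model is a tuple $(h_1,\dots,h_R)$ with
$$h_t\in\{0\}\cup([k_{t+1}]\times[M_t]).$$
If $h_t=(b,v)$, we say that $h_t$ *points to* $b$. For large $m_0$, we have $1+k_{t+1}M_t\le2^{d_t}$. Hence $|\mathcal H|\le2^d$.

**Tasks.** Level $t$ consists of the tasks $(t,b)$ for $b\in[k_t]$. All remaining tasks have loss zero and reference one.

Choose $\sigma_t\in[k_t]$ for $t\le R+1$, and $v_t\in[M_t]$ for $t\le R$, independently and uniformly. Call $(t,\sigma_t)$ the *special* task of level $t$, and put $h_t^\star=(\sigma_{t+1},v_t)$.

An example of task $(t,b)$ contains the task's name and a vector $\xi$ of independent signs indexed by $[k_{t+1}]\times[M_t]$. The signs are unbiased, except that on the special task, $\xi_{h_t^\star}$ has mean $4\Gamma_t/c$. At level one, the example also has a flag that indicates whether $b=\sigma_1$.

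Let $Q_t=P_t+\Gamma_t-\omega_t^{-1/\alpha}$. By (L2), $0\le Q_t\le P_t+\Gamma_t$. With $\xi_0=0$, the loss on task $(t,b)$ is
$$\frac{1-\xi_{h_t}}4+\frac{Q_t}c\,\mathbb 1\{h_{t-1}\text{ points to }b\},$$
where the flag replaces the indicator when $t=1$. The reference is $1/4+P_t/c$. By (L4), losses and references lie in $[0,1]$. The slacks satisfy
$$c\,s_{(t,b)}(h)=P_t+\Gamma_t\mathbb 1\{b=\sigma_t,\ h_t=h_t^\star\}-Q_t\mathbb 1\{h_{t-1}\text{ points to }b\}.\tag{11}$$

**The optimum.** At $h^\star$, the weight $(cs_i)^{-\alpha}$ equals $\omega_t$ on the special task of level $t$ and $P_t^{-\alpha}$ on the other tasks of that level. All weights together sum to at most $1/2+m/c^\alpha\le1$.

With these weights fixed, the weighted sum of (11) is a constant plus a separate term for each $h_t$. The choice $h_t=h_t^\star$ contributes $\omega_t\Gamma_t-\omega_{t+1}Q_{t+1}$, where the second term is absent for $t=R$. This is nonnegative by (L3). Every other choice contributes at most zero.

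Thus $h^\star$ satisfies the first-order optimality condition over all mixtures, and it is optimal by concavity. It follows that $c_\star\le c$ and
$$\operatorname{Def}(\mu)\ge\omega_R\Gamma_R\,\mu(h_R\ne h_R^\star)\ge3\eta\,\mu(h_R\ne h_R^\star).$$
A successful output therefore puts more than half its mass on $h_R=h_R^\star$, which identifies $\sigma_{R+1}$. It remains to bound the probability of identifying $\sigma_{R+1}$.

**Small samples look like noise.** Draw each task's examples in advance as an infinite tape, and put
$$n_t=\Big\lfloor\frac{c^2\log M_t}{32\Gamma_t^2}\Big\rfloor.$$
Given $\sigma$, the first $n_t$ sign vectors of the special task follow a mixture over $v_t$. Under unbiased signs, the likelihood ratios for distinct values of $v_t$ are independent with mean one. The $\chi^2$-divergence of the mixture from unbiased signs is therefore
$$\frac{(1+16\Gamma_t^2/c^2)^{n_t}-1}{M_t}\le M_t^{-1/2}.$$

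Define an *ideal experiment* as follows. Give every ladder task a tape of unbiased signs, independent of $\sigma$. For each special task, keep the first $n_t$ entries. Replace the rest by a *true tail*, drawn from its conditional law in the real experiment given that prefix and $(\sigma_t,\sigma_{t+1})$. If the prefix has probability zero in the real experiment, use unbiased signs. Keep the level-one flags.

The real and ideal joint laws of $\sigma$ and the tapes differ in total variation by at most $\frac12\sum_tM_t^{-1/4}$. This is at most $1/10$ for large $m_0$.

**One level per round.** Define a *slowed execution* of the learner in the ideal experiment. In round $t$, it reads true tails only at levels below $t$. At all other levels it reads the original unbiased tapes. Say that a level-$t$ task is *opened* once more than $n_t$ of its examples have been requested in total.

The requests in rounds $1,\dots,t$ depend only on examples from rounds before $t$. In the slowed execution, those examples involve only $\sigma_1,\dots,\sigma_{t-1}$. The requests are thus independent of $\sigma_t$. They open at most $N/(n_t+1)$ tasks at level $t$. Since $\log M_t\ge d_t/3$,
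$$\Pr\big((t,\sigma_t)\text{ is opened by round }t\big)\le\frac N{k_t(n_t+1)}\le\frac{96N\Gamma_t^2}{c^2k_td_t}.$$

If none of these $R$ events occurs, the slowed and ideal executions coincide. The slowed output is independent of $\sigma_{R+1}$, so it identifies that value with probability at most $1/10$. In the real experiment, the probability of identifying $\sigma_{R+1}$ is therefore at most
$$\frac1{10}+\frac1{10}+\frac{96N}{c^2}\sum_t\frac{\Gamma_t^2}{k_td_t}.$$
Requiring this to be at least $2/3$ proves the lemma. ∎

### A.6 Proof of the Lower Bound in Theorem 4.1

Put $X=A\eta^2$. Since $A=m/g_1^2$ and $g_1\ge\eta$, we have $X\le m$. In view of (10), we may assume $X\ge X_0\kappa^5$, where $X_0=X_0(\alpha)\ge m_0$ is a large constant. We must show that $N=\Omega_\alpha(dc^2A/\kappa^5)$.

**Case $\alpha<2$.** Let $K=8^{1/(2-\alpha)}$, and take $X_0\ge(24K)^\alpha$. Writing $j=R-t+1$, choose
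$$\omega_t=\frac{2^{-j}}4,\qquad P_t=K^{-j}g_{t-1},\qquad\Gamma_t=24K^{1-j}g_t,\qquad k_t=\lfloor\omega_tP_t^\alpha\rfloor,\qquad d_t=2^{-j}d.$$

Here (2) reads $g_{t-1}^\alpha=Ag_t^2$. We have $g_{R-1}^\alpha=X$, and $g_{t-1}^\alpha\ge Xg_t^\alpha$ whenever $g_t\ge1$. Backward induction gives
$$g_{t-1}\ge X^{1/\alpha}\max\{1,g_t\},\qquad g_{t-1}^\alpha\ge X^j.$$
Consequently,
$$\Gamma_t\le P_t\le m^{1/\alpha},\qquad P_t^\alpha\ge24^j,\qquad m\ge X^R\ge4^R.$$
In particular, $\omega_tP_t^\alpha\ge1$, so $k_t\ge\omega_tP_t^\alpha/2$. Together with $\sum_t\omega_t\le1/4$ and $d\ge m$, these inequalities give (L1), (L2) and (L4).

For (L3), we have $\omega_R\Gamma_R=3\eta$. For $t<R$, we have $\omega_{t+1}=2\omega_t$ and
$$\Gamma_t=24P_{t+1}\ge12(P_{t+1}+\Gamma_{t+1}).\tag{12}$$
Finally,
$$\sum_t\frac{\Gamma_t^2}{k_td_t}\le\frac{4608K^2}{Ad}\sum_{j\ge1}4^jK^{-(2-\alpha)j}=\frac{4608K^2}{Ad}.$$
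Lemma A.6 gives the required bound.

**Case $\alpha\ge2$.** Now $g_t=g_0\zeta^t$ for some $\zeta\le1$. Also $R^5\le X\le m$. Choose
$$\omega_t=\frac{\zeta^{t-1}}{4R},\qquad P_t=4g_0,\qquad\Gamma_t=(16R-4t)g_1,\qquad k_t=\lfloor m/R\rfloor,\qquad d_t=d/R.$$

Condition (L1) holds because $R\le\sqrt m$ and $d\ge m$. For (L2), each of the two sums is at most $1/4$, and
$$\omega_t\ge\frac\eta{4Rg_1}=\frac{\sqrt{X/m}}{4R}\ge\frac1{4\sqrt m}\ge P_t^{-\alpha}.$$
For (L3), we have $\omega_R\Gamma_R=3\eta$ and
$$\zeta(P_{t+1}+\Gamma_{t+1})\le4g_1+\Gamma_{t+1}=\Gamma_t.$$
Condition (L4) follows from $c\ge64Rg_0$. Finally,
$$\sum_t\frac{\Gamma_t^2}{k_td_t}\le\frac{512R^5g_1^2}{md}=\frac{512R^5}{Ad},$$
and Lemma A.6 completes the proof. ∎

### A.7 Proofs of the Hypervolume Corollaries

**Lemma A.7.** *Let $\alpha=1$. If $\mu$ is $\varepsilon$-optimal and $\varepsilon c_\star\le1/8$, then $s_i(\mu)\ge\frac38s_i^\star$ for all $i$, and $\Phi(\mu)\le\Phi(\mu^\star)+3\varepsilon c_\star$.*

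*Proof.* Put $x_i=(s_i(\mu)+\varepsilon)/s_i^\star$. The hypothesis gives $\sum_i\log x_i\ge0$, and (4) gives $\sum_i(x_i-1)\le\varepsilon c_\star$. Hence $\sum_i(x_i-1-\log x_i)\le1/8$. Every term is nonnegative, so $x_i\ge1/2$ for all $i$.

It follows that
$$v_i:=\frac\varepsilon{s_i(\mu)+\varepsilon}\le\frac{2\varepsilon}{s_i^\star}\le\frac14,$$
which proves the slack bound. Removing the shift lowers $U$ by $-\sum_i\log(1-v_i)\le\frac43\sum_iv_i\le3\varepsilon c_\star$. ∎

**Proof of Corollary 4.2.** For $\alpha=1$, (1) becomes $A=\eta^{-1}(m/\eta)^{1/(2^R-1)}$. The upper bounds follow from Theorem 4.1(a), with accuracy parameter $\min\{\eta,1\}/8$, and Lemma A.7. The lower bound in (a) follows from Sections A.4–A.6, because $\operatorname{Def}(\mu)\le\Phi(\mu)-\Phi(\mu^\star)$.

For the lower bound in (b), set $\eta=1$, so that $X=A=m^{1/(2^R-1)}$. If $A<X_0$, apply Lemma A.5 with $s^\circ=(2/c,1/2,\dots,1/2)$ and $\varepsilon=2/c$. Then $c_\star\le c$, and positive slacks require $\Omega(dc^2)$ examples.

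If $A\ge X_0$, use the first ladder of Section A.6. Sum (11) over the special tasks only, with weights $12^{-j}$, where $j=R-t+1$. By (12), each $h_t^\star$ again maximizes its own term. At $h^\star$, the sum is $\sum_j12^{-j}\cdot4\cdot2^j\le4/5$. Since $\Gamma_R=24$, every mixture satisfies
$$c\sum_t12^{-j}s_{(t,\sigma_t)}(\mu)\le\frac45-2\,\mu(h_R\ne h_R^\star).$$
Positive slacks force $\mu(h_R=h_R^\star)>3/5$, which identifies $\sigma_{R+1}$. The identification bound in the proof of Lemma A.6 then gives $N=\Omega(dc^2A)$. Any finite hypervolume error requires positive slacks, so the last assertion follows too. ∎

**Proof of Corollary 4.3.** For the stated $R$ and $\eta=1$, we have $A\le2$. Run SlackSample with $\eta=1$ and $c=\sqrt{N/(C'D)}$, where $C'$ is a large universal constant. If $c_\star\le c/8$, Theorem 4.1(a) shows that the run stays within budget and is $(1/c)$-optimal. Lemma A.7 gives the upper bounds with $C=8\sqrt{C'}$.

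For the converse, apply Lemma A.5 with $\varepsilon=\sqrt{d/N}/100$, and use $\Phi(\mu)-\Phi(\mu^\star)\ge c_\star x(\mu)$. ∎

### A.8 Proofs of Proposition 4.4 and Corollary 4.5

**Proof of Proposition 4.4.** We use multiplicative weights. Training data are reused, as in Zhang et al. (2024) and Haghtalab et al. (2025). Holdout data are reused in the manner of Blum and Hardt (2015).

Choose an integer $K=O(\log m)$ with $2^K>9Km$, and put
$$D=C_0\big(d+m+\log(2K^m/\delta)\big),\qquad n_0=\Big\lceil\frac D{m\varepsilon^2}\Big\rceil,\qquad T=\lceil K\sqrt m\rceil,\qquad\tau=\varepsilon\sqrt m.$$
Each task starts with $n_i=n_0$ training examples, a counter at zero, and a holdout of size $\lceil\log(4mKT/\delta)/\varepsilon^2\rceil$. In round $t=1,\dots,T$:

1. Choose $(\mu_t,z_t)$ to maximize $U(z)$ subject to $z-\widehat s(\mu)\in E$, where $\widehat s$ and $E$ use the current training sets.
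2. Estimate $x_{t,i}=z_{t,i}-s_i(\mu_t)$ on the holdout, and add $(\widehat x_{t,i}-2\varepsilon)_+$ to counter $i$.
3. If counter $i$ is at least $\tau$, reset it. For the next round, double $n_i$ and replace that task's holdout.

Abort if some task reaches $K$ doublings or if $\sum_in_i>9Kmn_0$. Otherwise, output the average $\bar\mu$ of the $\mu_t$. The round and sample bounds hold by construction.

*Concentration.* Take a union bound in Lemma A.1 over the $K^m$ possible allocations. With probability at least $1-\delta/2$, we have $\widehat s(\mu)-s(\mu)\in E$ throughout.

Now fix one of the at most $mK$ holdouts and condition on all other data. Until this holdout is replaced, it is queried on the same mixtures as in a run where its counter never triggers. That run does not depend on the holdout. By Hoeffding's inequality and a union bound, all estimates satisfy $|\widehat x_{t,i}-x_{t,i}|\le\varepsilon$ with probability at least $1-\delta/2$. Assume both events.

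*No abort.* We have $\sum_in_ix_{t,i}^2\le4D$, and in particular $|x_{t,i}|\le2\tau$. Each counter increment is at least $x_{t,i}-3\varepsilon$ and at most $\min\{2\tau,x_{t,i}^2/\varepsilon\}$. A doubling adds $n_i$ examples only after increments totalling at least $\tau$ at that sample size. Hence
$$\sum_in_i\le mn_0+\frac{4TD}{\varepsilon\tau}\le9Kmn_0<2^Kn_0,$$
so the run does not abort.

*Accuracy.* Each task has at most $K$ counter periods, and each period accumulates at most $3\tau$. Thus
$$\sum_tx_{t,i}\le3\varepsilon T+3K\tau\le6\varepsilon T.$$
The pair $(\mu^\star,s^\star)$ is always feasible in step 1, so $U(z_t)\ge U^\star$. Monotonicity and concavity give
$$U(s(\bar\mu)+6\varepsilon\mathbf 1)\ge U\Big(\frac1T\sum_tz_t\Big)\ge U^\star.$$
Replacing $\varepsilon$ by $\varepsilon/6$ proves the proposition. ∎

**Proof of Corollary 4.5.** The middle column follows from (1) and Theorem 4.1.

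For $\alpha<2$, we have $\log A=\Theta\big((\alpha/2)^R\log m\big)+O(1)$, which gives the first row.

For $\alpha=2$, the ratio $\mathsf N_R/(dc^2)$ lies between $\Omega(m^{1/R}/R^5)$ and $O(Rm^{1/R})$, which gives the second row.

For $\alpha>2$, we have $A\ge m^{1-2/\alpha}$ for every $R$, so $R\ge m^{(1-2/\alpha)/5-o(1)}$ is necessary. Proposition 4.4 shows that $O(\sqrt m\log m)$ rounds suffice. ∎
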